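\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\cP}{\mathcal{P}}

\title{The Price of Privacy in Graph Property Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fichtenberger, Gentle, Mukherjee and Sen showed that many graph property testers become $\eps$-differentially private at no cost in queries once $\eps$ exceeds the fraction of the input they inspect. We show that the true cost of privacy can be far higher, and also far lower, than this rule suggests.

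A private tester must tolerate corruptions of its input. We prove that every tolerant constant-query algorithm can be made $\eps$-private with $O(1/\eps)$ queries, and that this is optimal up to logarithmic factors. We then construct a property of bounded-degree graphs that is tolerantly testable with $O(\log^2 n)$ queries, but whose $\eps$-private query complexity is $\widetilde\Theta(1/\eps)$. At the privacy level suggested by subsampling, this is $\widetilde\Theta(n)$.

In the other direction, we prove an amplification theorem for random walks in which the privacy loss does not depend on the number of walks. It gives a bipartiteness tester with $O(\sqrt n\log n)$ queries and $\eps=O(\log n/n)$, improving on $\eps=\widetilde O(1/\sqrt n)$. This is optimal up to a $\log\log n$ factor among testers with $\widetilde O(\sqrt n)$ queries. The tester extends to the general graph model and is private without any promise on degrees.
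\end{abstract}

\section{Introduction}

A property tester reads a small part of a large object and reports one bit about it. If the object is a graph of sensitive relationships, one may hope that this bit says almost nothing about any single relationship. Differential privacy measures how much it says.

\begin{definition}[Differential privacy~\cite{DMNS06}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(x)\in S]\le e^\eps\Pr[\mathcal A(x')\in S]+\delta$ for all neighboring inputs $x,x'$ and all events $S$. For $\delta=0$ we write $\eps$-DP. Two strings are neighbors if they differ in one symbol. Two graphs are neighbors if they differ in one edge (edge-DP), or only in the edges at one vertex (node-DP).
\end{definition}

\begin{definition}[Testers and tolerance]
A $\gamma$-tester for a property accepts inputs that have the property and rejects inputs that are $\gamma$-far from it, each with probability at least $2/3$. An algorithm for this, or any other, promise problem is \emph{$k$-tolerant} if it keeps its guarantee when up to $k$ changes are made to an input satisfying the promise (cf.~\cite{PRR06}).
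\end{definition}

Fichtenberger, Gentle, Mukherjee and Sen~\cite{FGMS26} began the systematic study of private graph testers. They apply randomized response to the answer of a classical tester, and show that the tester's own sampling amplifies the guarantee. In the bounded-degree model, the $q$-query testers they consider become $\eps$-DP for $\eps\approx q/n$. We call this the \emph{subsampling rate}. The question behind their work is when sublinear access to an input can be combined with strong privacy.

There is one evident obstruction. By group privacy, an $\eps$-DP tester gives an $\Omega(1/\eps)$-tolerant tester. When the whole input may be read, tolerance is also sufficient, and this equivalence is a basic tool in private statistics~\cite{DL09,AUZ23,HKMN23}. We ask two questions. \emph{How many queries does privacy cost beyond tolerance? And when the subsampling rate is attainable, is it the best possible?}

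\paragraph{Closest work.}
Blocki, Fichtenberger, Grigorescu and Mukherjee~\cite{BFGM25} gave a problem with high-dimensional output and input size $N$ that takes $\widetilde O(N^{2/3})$ queries without privacy and $\widetilde\Omega(N)$ queries with privacy, at constant $\eps$. Our separation concerns a one-bit output and small $\eps$, and it is exponential. Blocki, Grigorescu, Mukherjee and Zhou~\cite{BGMZ23} privatize an approximation algorithm provided its error can be tuned down in proportion to $\eps$. Our upper bound needs only a fixed gap. Yoshida~\cite{Yos26} recently gave a bipartiteness tester that tolerates a $\Theta(1/\log n)$ fraction of corrupted edges. It does not address privacy, and we compare it with ours in Section~\ref{sec:overview}.

\subsection{Our Results}

\paragraph{The cost of privacy beyond tolerance.}
We begin with inputs that are arbitrary strings over any alphabet. This covers functions, databases, adjacency matrices and out-neighbor lists of directed graphs. A non-adaptive $k$-tolerant algorithm with $q$ queries can be made $O(q/k)$-DP with $O(q)$ queries (Remark~\ref{rem:nonadaptive}). For adaptive algorithms we prove the following.

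\begin{theorem}[Tolerance to privacy, Informal version of Theorem~\ref{thm:upper}]\label{thm:upperintro}
A $k$-tolerant algorithm that makes $q$ queries in $r$ rounds can be turned into an $\eps$-DP algorithm with $(2q)^{O(r^2)}/\eps$ queries, provided that this number is at most $k$.
\end{theorem}

Thus a constant-query tester with linear tolerance, on inputs of length $N$, has an $\eps$-DP version with $O(1/\eps)$ queries for all $\eps\ge C/N$. No tester of~\cite{FGMS26} pays such a factor. We show that it is necessary as soon as there is a second round.

\begin{theorem}[The factor $1/\eps$ is necessary, Informal version of Theorem~\ref{thm:lower}]
Some property of strings of $N$ records, each of $O(\log N)$ bits, has an $\Omega(N)$-tolerant tester with $O(1)$ queries in two rounds, while every $\eps$-DP tester for it makes $\Omega(1/(\eps\log^2N))$ queries.
\end{theorem}

The same phenomenon occurs for ordinary graphs.

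\begin{theorem}[Separation for bounded-degree graphs, Informal version of Theorem~\ref{thm:graph}]\label{thm:graphintro}
There is a property of graphs of maximum degree $6$ with the following features.
\begin{itemize}
\item For every $\gamma$, it has a $\gamma$-tester with $O(\gamma^{-1}\log^2n)$ queries that tolerates $\Omega(\gamma n/\log^2n)$ edge changes.
\item For a constant $\gamma$ and all $\eps\in[C\log^4n/n,\,1]$, its $\eps$-DP query complexity lies between $\Omega(1/(\eps\log^3n))$ and $O(\log^2n/\eps)$.
\end{itemize}
\end{theorem}

For this property the subsampling rate is $\mathrm{polylog}(n)/n$, and reaching it takes $n/\mathrm{polylog}(n)$ queries. Both lower bounds also hold for $(\eps,\delta)$-DP, with $\eps+\delta$ in place of $\eps$.

\paragraph{Privacy below the subsampling rate.}
The amplification theorem for random walks in~\cite{FGMS26} charges for every step of every walk. We give a sampler that runs many walks and is charged for the length of one.

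\begin{theorem}[Amplification by resampling, Informal version of Theorem~\ref{thm:amp}]
There is a sampler that draws a random walk of length $O(L)$ and uses $O(T)$ further walks to resample it between its endpoints. Changing one edge moves the joint law of the two resulting walks by $O(L/n)$ in total variation, for every $T$ and every graph.
\end{theorem}

\begin{theorem}[Private bipartiteness testing, Informal version of Theorems~\ref{thm:bip} and~\ref{thm:biplower}]
Fix a sufficiently small constant $\gamma>0$.
\begin{itemize}
\item In the bounded-degree model, bipartiteness has an $\eps$-DP $\gamma$-tester with $O(\sqrt n\log n)$ queries and $\eps=O(\log n/n)$.
\item Every such tester with $\widetilde O(\sqrt n)$ queries has $\eps=\Omega(\log n/(n\log\log n))$.
\item In the general graph model, given $m\ge n$, there is a tester with $\widetilde O(\min\{\sqrt n,n^2/m\})$ queries that is $O(\log n/m)$-edge-DP on all graphs and accurate on all graphs with at least $m$ edges.
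\end{itemize}
\end{theorem}

The previous bound was $\eps=\widetilde O(1/\sqrt n)$, for bounded degree only~\cite{FGMS26}. The last item matches the optimal non-private query complexity~\cite{KKR04} up to logarithmic factors, and answers the question of~\cite{FGMS26} about general graphs. Our testers use $O(\log n)$ rounds. Combining privacy with this round complexity, first achieved by Fei and Rubinfeld~\cite{FR26}, was also raised there as a difficulty.

\subsection{Technical Overview}\label{sec:overview}

For a one-bit output, privacy amounts to the acceptance probability changing by $O(\eps)$ between \emph{any} two neighboring inputs. Tolerance constrains this probability only near the promise, and only up to a constant.

\paragraph{Making an adaptive tester private.}
It is standard to run about $1/\eps$ copies of a tester on disjoint data and report the answer of a random copy~\cite{NRS07,CDK17}. Adaptive copies, however, choose their own data. We let each symbol be read by a limited number of copies in each round, and give the other copies a default value. The limit grows geometrically with the round, so that almost every copy sees a consistent corrupted input. Geometric thresholds play a related role in~\cite{DGL21}.

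\paragraph{The lower bound.}
Each record of our hard property is encrypted under a key stored in a parent record. Its plaintext lists the records allowed to use its own keys. In a valid input no key is shared, which gives tolerance. Now suppose one level of records has been replaced by noise. Then a $p$ fraction of the next level can share one key, and a single change turns all of them into noise. The effect of that change is a polynomial in $p$, which privacy bounds by $\eps$. Its derivative at zero is the rate at which the tester reacts to noise in unshared records. The polynomial method~\cite{NS94} bounds this derivative by $\widetilde O(\eps Q)$ for a $Q$-query tester. Levels double in size, so after $\log N$ stages the whole input is noise.

\paragraph{Resampling a walk.}
We cut a random walk into two halves, add independent half-walks from both endpoints, and select a random pair of halves that meet. Keeping the original among the candidates is a device from particle Gibbs sampling~\cite{ADH10}. Here it makes the output law a Lipschitz function of an average over pairs of walks, so the number of walks cancels from the privacy bound.

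Our tester rejects when the two walks have different parities. Yoshida's tester~\cite{Yos26} also compares two parities at a common endpoint, and this idea should be credited to that work. It draws the second parity with an exact bidirectional sampler, which may offer another route to our bounded-degree case. It also uses the exact number of edges, a sparsifier and a cutoff on the number of queries. By Theorem~\ref{thm:graphintro}, tolerance alone would not imply the privacy we obtain.

\subsection{Discussion}

\paragraph{Limits of the results.}
The hard properties are designed for the separation, and they give no gap at constant $\eps$. Theorem~\ref{thm:upperintro} is polynomial in $q$ only for a constant number of rounds. We do not know the right dependence on $r$.

\paragraph{Open problems.}
For bipartiteness we prove a lower bound of $n^{1/2+\Omega(1/(\eps n))}$ queries. We have no matching algorithm when $\eps=o(\log n/n)$. It also remains open whether a natural graph property separates tolerance from privacy.

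\subsection{Additional Related Works}

\paragraph{Private testing.}
Dwork and Tankala~\cite{DT25} showed that constant-query testable properties of dense graphs have $O(1/n)$-node-DP testers. In distribution testing the sample is itself the private database, so $\Omega(1/\eps)$ samples are needed by group privacy. That argument says nothing about queries to a large input, since the queried positions are secret.

\paragraph{Black-box privacy.}
The transformations from robustness to privacy in~\cite{AUZ23,HKMN23} read the entire input. The lower bounds of~\cite{LRSS25} count evaluations of an unknown function, whereas ours count queries to the input of a fixed problem.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the models. Section~\ref{sec:tolerant} proves the general upper and lower bounds, and Section~\ref{sec:graph} transfers the separation to graphs. Section~\ref{sec:bip} treats bipartiteness, with its lower bound proved in Appendix~\ref{app:lower}.

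\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the $\ell_1$ norm, and $c,C$ for positive absolute constants. A tilde hides powers of $\log n$. Query bounds are worst-case, and $\eps\le1$ throughout.

\paragraph{Models.}
A string in $\Sigma^N$ is $\gamma$-far from a property if more than $\gamma N$ symbols must be changed to satisfy it. Graphs are simple and undirected, on a known set of $n$ vertices. In the \emph{bounded-degree model}, degrees are at most a constant $d$, a query returns the $i$th neighbor of a vertex, and $\gamma$-far means more than $\gamma dn$ edge changes. Here edge-DP and node-DP are equivalent up to a factor $2d$ in $\eps$. In the \emph{general graph model}~\cite{KKR04}, there are degree, neighbor and vertex-pair queries, and $\gamma$-far means more than $\gamma|E|$ changes. The output laws of our graph algorithms do not depend on the order of the neighbor lists. We write $\dist$ for the unnormalized distance.

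\paragraph{Stability.}
A decision algorithm is \emph{$\eta$-stable} if its acceptance probabilities on any two neighboring inputs differ by at most $\eta$.

\begin{lemma}\label{lem:stable}
An $(\eps,\delta)$-DP decision algorithm is $(\eps+\delta)$-stable. Conversely, if an $\eta$-stable algorithm has error at most $1/10$, then flipping its answer with probability $1/4$ gives a $2\eta$-DP algorithm with error at most $1/3$.
\end{lemma}

\begin{proof}
For $a,a'\in[0,1]$, the inequality $a\le e^\eps a'+\delta$ implies $a'\ge a-\delta-\eps$. After flipping, an answer of probability $a$ has probability $1/4+a/2$. This changes by a factor of at most $1+2\eta$ between neighbors, and the error is at most $1/4+1/20$.
\end{proof}

\section{Private Testers from Tolerant Testers}\label{sec:tolerant}

We first give the general transformation, and then show that its dependence on $\eps$ is nearly optimal.

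\subsection{The upper bound}

A constant number of parallel repetitions reduces the error of a tolerant algorithm to $1/100$ without adding rounds.

\begin{theorem}[Tolerance to privacy]\label{thm:upper}
Suppose a promise problem on $\Sigma^N$ has a $k$-tolerant algorithm with error $1/100$ that makes $q$ queries in $r\le q$ rounds. Put
\[
b_t=(100qr)^{t-1},\qquad \Delta=\prod_{t=1}^r(1+4qb_t),\qquad T=\lceil2\Delta/\eps\rceil .
\]
If $qT\le k$, then the problem has an $\eps$-DP algorithm with error at most $1/3$ and $qT=(2q)^{O(r^2)}/\eps$ queries.
\end{theorem}

\begin{proof}
Fix a default symbol. Run $T$ copies of the algorithm in order, with independent coins. Let $B_j^t$ be the set of positions $i$ such that, for some $t'\le t$, at least $b_{t'}$ of the copies $1,\dots,j-1$ requested $i$ in round $t'$. When copy $j$ requests $i$ in round $t$, it receives the default symbol if $i\in B_j^t$. Otherwise it receives $x_i$, and we say that it \emph{reads} $i$. At most $b_t$ copies read any given position in round $t$. Output the answer of a uniformly random copy.

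\emph{Accuracy.} Let $x$ satisfy the promise, and let $x^{(j)}$ be $x$ with the default symbol written on $B_j^r$. This string is independent of the coins of copy $j$, and $|B_j^r|\le qT\le k$. Hence copy $j$, if run on $x^{(j)}$, would err with probability at most $1/100$.

Its actual execution is the same unless, in some round $t$, it reads a position of $B_j^r\setminus B_j^t$. Such a position is requested at least $b_{t+1}$ times in total. There are at most $qT/b_{t+1}$ such positions, and each is read by at most $b_t$ copies in round $t$. So at most $\sum_{t<r}qTb_t/b_{t+1}\le T/100$ copies deviate. The overall error is at most $2/100$.

\emph{Stability.} Let $x,x'$ be arbitrary strings that differ only at $i_0$, and fix all coins. Let $S_t$ be the set of copies that have received different answers in the two executions by the end of round $t$, with $S_0=\emptyset$. Copies outside $S_{t-1}$ make the same requests in rounds $1,\dots,t$.

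Call a position \emph{disturbed} if it is $i_0$ or is requested, in either execution, by a copy in $S_{t-1}$. There are at most $1+2q|S_{t-1}|$ of these. Any other position has the same value, and the same requesters in each round up to $t$, so it is answered identically in round $t$. A copy in $S_t\setminus S_{t-1}$ must therefore read a disturbed position in round $t$ of at least one execution. This gives
\[
|S_t|\le|S_{t-1}|+2b_t(1+2q|S_{t-1}|),\qquad\text{so}\qquad 1+|S_t|\le(1+4qb_t)(1+|S_{t-1}|).
\]
Thus $|S_r|\le\Delta$, and the algorithm is $\Delta/T$-stable. Apply Lemma~\ref{lem:stable}.
\end{proof}

\begin{remark}[One round]\label{rem:nonadaptive}
For $r=1$, the smoothing argument of Katz and Trevisan~\cite{KT00} does better. Fewer than $k$ positions are queried with probability above $q/k$, and they do not depend on the input. Answering them by default gives a $q/k$-stable algorithm with $q$ queries.
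\end{remark}

\subsection{The lower bound}

Let $N=2^\ell$, and identify $\{0,\dots,N-1\}$ with $\{0,1\}^\ell$. A \emph{slot} is a pair $(g,i)$ with $g\in\{0,1\}^\ell$ and $i\in[4]$. Record $x_v$ consists of:
\begin{itemize}
\item a \emph{pointer} $p_v$ and a \emph{hint} $h_v$, each a slot or $\bot$;
\item a \emph{ciphertext} $c_v\in\{0,1\}^{4\ell}$;
\item four \emph{keys} $\key(v,1),\dots,\key(v,4)\in\{0,1\}^{4\ell}$.
\end{itemize}
Set $\key(\bot)=0$. The \emph{plaintext} of $v$ is $y_v=c_v\oplus\key(p_v)$, read as four indices $y_v[1],\dots,y_v[4]$. If $p_v=(g,i)$, we call $g$ the \emph{parent} of $v$.

\begin{definition}[The property $\cP$]
Constraint $v$ holds if $p_v=\bot$, or if $p_v=(g,i)$ with $y_g[i]=v$ and $p_g\in\{\bot,h_v\}$. Let $\viol(x)$ be the number of violated constraints, and let $\cP=\{x:\viol(x)=0\}$.
\end{definition}

A constraint can be checked in two rounds: read $x_v$, then read the records named by $p_v$ and $h_v$. Saving a round is the only purpose of the hint.

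\begin{lemma}\label{lem:viol}
For every $x$, $\dist(x,\cP)\le\viol(x)\le21\dist(x,\cP)$.
\end{lemma}

\begin{proof}
For each violated $v$, set $p_v=\bot$ and $c_v=y_v$. No plaintext changes, and now all constraints hold. This proves the first inequality. In a string $x^*\in\cP$, at most one record points to each slot. So each record is the parent of at most $4$ records and the grandparent of at most $16$. Constraint $v$ can fail in $x$ only if $x$ differs from $x^*$ at $v$, or at its parent or grandparent in $x^*$.
\end{proof}

We need a Markov-type inequality for decision trees. See~\cite{BE97} for related inequalities under coefficient constraints. The classical Markov inequality states that a polynomial of degree $K$, bounded in absolute value by $\eta$ on $[0,a]$, has derivative at most $2K^2\eta/a$ in absolute value there.

\begin{lemma}\label{lem:markov}
Let $f(p)$ and $\tilde f(p)$ be the acceptance probabilities of two randomized $Q$-query algorithms on independent $\mathrm{Bernoulli}(p)$ bits. Suppose $\psi=\tilde f-f$ satisfies $|\psi|\le\eta\le1$ on $[0,1]$. Then $|\psi'(0)|\le44\,\eta QK$, where $K=\lceil\log_2(2/\eta)\rceil$.
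\end{lemma}

\begin{proof}
Conditioning on the first query of a deterministic tree gives $f=(1-p)f_0+pf_1$. By induction and averaging, the coefficients of $f$ and $\tilde f$ are bounded in absolute value by those of $(1+2p)^Q$. If $Q\le K$, Markov's inequality on $[0,1]$ proves the claim. Otherwise put $a=K/(4eQ)$. On $[0,a]$, the terms of $\psi$ of degree above $K$ contribute at most
\[
2\sum_{j>K}(2eQa/j)^j\le2^{1-K}\le\eta .
\]
So the degree-$K$ truncation of $\psi$ is bounded by $2\eta$ on $[0,a]$. Hence $|\psi'(0)|\le4K^2\eta/a=16e\,\eta QK$.
\end{proof}

\begin{theorem}[The factor $1/\eps$ is necessary]\label{thm:lower}
For every $\gamma$, a two-round algorithm with $O(1/\gamma)$ queries distinguishes $\dist(x,\cP)\le\gamma N/50$ from $\dist(x,\cP)>\gamma N$. Every $\eta$-stable $\frac1{50}$-tester for $\cP$ makes $\Omega(1/(\eta\log^2N))$ queries. In particular, this holds for $(\eps,\delta)$-DP testers with $\eta=\eps+\delta$.
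\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:viol} by sampling constraints. For the second, consider an $\eta$-stable tester with $Q$ queries and acceptance probability $\mathrm{acc}(x)$. We may assume $\eta\le1/8$, since $Q\ge1$. Also $\eta\ge1/(3N)$, since any two inputs are within $N$ changes.

\emph{The hard distributions.} For $0\le j<\ell$, \emph{level $j$} is the set $\{2^j,\dots,2^{j+1}-1\}$. Record $0$ is fixed, and records $0$ and $1$ have pointer and hint $\bot$. Given a set $D$ of \emph{dead} records, draw a string as follows.
\begin{enumerate}
\item For each $j\ge1$, the pointers of level $j$ form a uniformly random injection into the $2^{j+1}$ slots of level $j-1$. Each hint equals the pointer of the parent.
\item All keys are independent and uniform.
\item For $v\in D$, the ciphertext is independent and uniform. For $v\notin D$, it is chosen so that $y_v[i]$ is the record pointing to $(v,i)$, or $0$ if there is none.
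\end{enumerate}
If $D=\emptyset$, the string is in $\cP$. If all levels are dead, each constraint $v\ge2$ holds with probability at most $1/N$. In that case $\viol\ge N/2$ with probability $1-o(1)$, and then the string is $\frac1{50}$-far by Lemma~\ref{lem:viol}.

For $1\le j<\ell$ and $t\in[0,1]$, let $\mathcal D_{j,t}$ be the distribution in which levels $0,\dots,j-1$ are dead, each record of level $j$ is dead independently with probability $t$, and the later levels are alive. Put $F_j(t)=\E_{\mathcal D_{j,t}}[\mathrm{acc}]$. Then $F_j(1)=F_{j+1}(0)$. Killing level $0$ changes one record, so for large $N$,
\begin{equation}\label{eq:total}
F_1(0)-F_{\ell-1}(1)\ge\tfrac13-\eta-o(1)\ge\tfrac18 .
\end{equation}
Differentiating the product measure on level $j$ gives
\begin{equation}\label{eq:deriv}
F_j'(t)=\sum_{v\in\text{level }j}\Bigl(\E_{\mathcal D_{j,t}}[\mathrm{acc}\mid v\text{ dead}]-\E_{\mathcal D_{j,t}}[\mathrm{acc}\mid v\text{ alive}]\Bigr),\qquad 0<t<1.
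\end{equation}

\emph{Sharing a key.} Fix $j$ and $t$. Draw $x\sim\mathcal D_{j,t}$ and a uniformly random unused slot $\sigma$ of level $j-1$. For a subset $R$ of level $j$, form $x^R$ as follows. Redirect every $v\in R$ to $\sigma$, and make it alive by encrypting the list of its children under $\key(\sigma)$. Update the hints of these records and of their children. Let $\tilde x^R$ be $x^R$ with $\key(\sigma)$ replaced by a fresh uniform key, and nothing else changed.

Let $R$ contain each record of level $j$ independently with probability $p$, and put
\[
\psi(p)=\E\bigl[\mathrm{acc}(\tilde x^R)-\mathrm{acc}(x^R)\bigr].
\]
The two strings are neighbors, so $|\psi|\le\eta$ on $[0,1]$. Once the other randomness is fixed, each record of $x^R$ or $\tilde x^R$ depends on at most one membership bit of $R$. This is its own bit in level $j$, and its parent's bit in level $j+1$. Lemma~\ref{lem:markov} therefore gives $|\psi'(0)|=O(\eta Q\ell)$.

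We claim that $\psi'(0)=F_j'(t)$. For $R=\emptyset$, the two strings have the same law, because $\key(\sigma)$ is unused. Now let $R=\{v\}$. Moving one value of a uniform injection to a uniform unused slot gives a uniform injection. Level $j-1$ is dead, so its ciphertexts are independent of this injection. Hence $x^{\{v\}}$ has the law $\mathcal D_{j,t}$ conditioned on $v$ being alive. In $\tilde x^{\{v\}}$, the old key appears only as the mask of $c_v$, so $c_v$ is uniform and independent of everything else. Hence $\tilde x^{\{v\}}$ has the law $\mathcal D_{j,t}$ conditioned on $v$ being dead. Only sets with $|R|\le1$ contribute to $\psi'(0)$, so the claim follows from~\eqref{eq:deriv}.

Thus $|F_j'(t)|=O(\eta Q\ell)$ for all $j$ and $t$. Integrating over $t$ and summing over $j$, we obtain $1/8\le O(\eta Q\ell^2)$ from~\eqref{eq:total}.
\end{proof}

\section{A Separation for Bounded-Degree Graphs}\label{sec:graph}

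We store each record in a small rigid expander, and connect the expanders as a hypercube so that pointers can be followed. Encoding strings by rigid graphs is in the spirit of~\cite{GW21}, and routing from a random origin goes back to~\cite{VB81}.

\begin{lemma}[Gadgets]\label{lem:gadgets}
Let $\ell$ be large and even, and put $B=5\ell/2$. There are graphs $H(a,z)$ on $[B]$, indexed by addresses $a\in\{0,1\}^\ell$ and records $z$, with the following properties. Each has maximum degree $6$, has $9\ell/2$ edges, all lying in triangles, has no nontrivial automorphism, and has edge expansion $\Omega(1)$. Its vertices $1,\dots,\ell$, called \emph{ports}, have degree $2$ and are pairwise non-adjacent. No two of the graphs can be made isomorphic by $B/50$ edge changes.
\end{lemma}

\begin{proof}
There are $\ell^{\ell/2-o(\ell)}$ isomorphism classes of cubic graphs on $\ell$ vertices that have no nontrivial automorphism and have edge expansion at least an absolute constant~\cite{Bol82,Bol88}. For each edge of such a graph, add a new vertex adjacent to its two ends. The cubic graph can be recovered from the vertices of degree $6$, so rigidity and non-isomorphism are preserved.

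For expansion, consider the side $S$ of a cut that contains $s_0\le\ell/2$ original vertices. The cut has $\Omega(s_0)$ edges. It also has at least $|S|-4s_0$ edges, coming from added vertices with no neighbor in $S$. So it has $\Omega(|S|)$ edges.

At most $(B^2)^{B/50}=\ell^{\ell/10+o(\ell)}$ classes lie within $B/50$ changes of a given one. A greedy choice therefore gives $\ell^{\Omega(\ell)}$ pairwise distant classes, while only $2^{O(\ell)}$ are needed. Take $\ell$ of the added vertices as ports.
\end{proof}

For a string $x$, let $G(x)$ have vertex set $\{0,1\}^\ell\times[B]$, so that $n=BN$. Its \emph{block} $\{a\}\times[B]$ carries $H(a,x_a)$. A \emph{link} joins port $i$ of block $a$ to port $i$ of block $a\oplus e_i$, for all $a$ and $i$. Links lie in no triangle. Let $\Pi$ consist of the graphs isomorphic to some $G(x)$ with $x\in\cP$.

\begin{lemma}\label{lem:far}
If $G(x)$ is within $k$ edge changes of a graph isomorphic to $G(x')$, then $x$ and $x'$ differ in $O(k/B)$ records.
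\end{lemma}

\begin{proof}
Call a pair of vertices \emph{discordant} if it is an edge of a triangle in exactly one of the two graphs. Degrees are bounded, so there are $O(k)$ discordant pairs. Fix a small constant $c$. All but $O(k/B)$ blocks $U$ of $G(x)$ meet at most $cB$ discordant pairs.

The blocks of the second graph partition such a $U$, and every edge of $U$ between two parts is discordant. By expansion, the parts of size at most $B/2$ have $O(cB)$ vertices in total. So one block $U'$ of the second graph contains all but $O(cB)$ vertices of $U$. The graphs on $U$ and $U'$ can then be made isomorphic by $O(cB)\le B/50$ changes. By Lemma~\ref{lem:gadgets}, they have the same address and the same record.
\end{proof}

\paragraph{The basic test.}
Let $G$ be any $n$-vertex graph of maximum degree $6$. To \emph{probe} a vertex is to read its set of neighbors. A \emph{valid block} is a component of the subgraph of triangle edges that is isomorphic to some $H(a,z)$. Its address, record and ports are well defined, and distinct valid blocks are disjoint. With $O(\ell)$ probes we can find the valid block containing a given vertex, or learn that there is none.

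Port $i$ of a valid block with address $a$ is \emph{linked} if it has exactly one edge besides its block edges, and this edge leads to port $i$ of a valid block with address $a\oplus e_i$. A valid block is \emph{well linked} if all its ports are linked and its other vertices have only block edges.

From a valid block $U$ we \emph{look up} an address $a$ by following linked ports, correcting the address bits from left to right. Let $x^U_a$ be the record of the block reached, or a default record if a required port is not linked. The basic test picks independent uniform vertices $u,v$, and passes if all of the following hold:
\begin{enumerate}
\item $u$ lies in a valid block $U$, and $v$ lies in a well linked block $V$, with some address $a$;
\item looking up $a$ from $U$ reaches $V$;
\item constraint $a$ holds in $x^U$.
\end{enumerate}
The last condition is checked by looking up the parent and grandparent of $a$, when they exist. The test makes $O(\ell^2)$ probes. Let $\rho(G)$ be its failure probability.

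\begin{lemma}\label{lem:basic}
We have $c\dist(G,\Pi)/n\le\rho(G)\le C\ell^2\dist(G,\Pi)/n$. If $G\in\Pi$, each vertex is probed with probability $O(\ell^2/n)$.
\end{lemma}

\begin{proof}
For the first inequality, assume $\rho=\rho(G)<1$ and fix a choice of $u$ with conditional failure probability at most $\rho$. Call a block \emph{good} if the test passes when $v$ lies in it. Good blocks cover at least $(1-\rho)n$ vertices. By condition~2, they have distinct addresses and carry the records of $x^U$.

Map each good block onto the corresponding block of $G(x^U)$, and extend this to a bijection of the vertex sets. Every edge of $G$ between good vertices is an edge of $G(x^U)$. An edge of $G(x^U)$ between good vertices is missing from $G$ only if it is a link whose port is instead adjacent to a vertex that is not good. So the two graphs differ in $O(\rho n)$ edges. By condition~3, $\viol(x^U)\le\rho N$. Lemma~\ref{lem:viol} then shows that $9\ell\rho N=O(\rho n)$ further changes reach $\Pi$.

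Next let $G=G(x)$ with $x\in\cP$. The test always passes. It visits $U$, $V$, the $\ell$ blocks adjacent to $V$, and the blocks on at most three routes. The target of each route is independent of $U$, and takes any given value with probability at most $16/N$. The same bound holds for the address formed from the first $i$ bits of the target and the remaining bits of $U$. So each block is visited with probability $O(\ell/N)=O(\ell^2/n)$. A vertex is probed only if it lies in a visited block or is linked to one. This proves the last claim.

Finally, $k$ edge changes touch at most $2k$ blocks of $G(x)$. An untouched block remains a valid block, and keeps its incident edges. The test still passes whenever its run on $G(x)$ visits only untouched blocks. Hence it fails with probability $O(k\ell^2/n)$.
\end{proof}

\begin{theorem}[Separation for bounded-degree graphs]\label{thm:graph}
There is a constant $\gamma_0>0$ such that the following hold for $n=\frac52\ell2^\ell$, with $\ell$ large and even.
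\begin{enumerate}
\item For every $\gamma$, $O(\gamma^{-1}\log^2n)$ queries distinguish graphs within $c\gamma n/\log^2n$ changes of $\Pi$ from graphs that are $\gamma$-far from $\Pi$.
\item Every $(\eps,\delta)$-edge-DP $\gamma_0$-tester for $\Pi$ makes $\Omega\bigl(1/((\eps+\delta)\log^3n)\bigr)$ queries.
\item For $\eps\ge C\log^4n/n$, there is an $\eps$-edge-DP $\gamma_0$-tester for $\Pi$ with $O(\log^2n/\eps)$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~1 follows from Lemma~\ref{lem:basic} by repeating the basic test $O(1/\gamma)$ times.

For part~2, Lemma~\ref{lem:far} gives a constant $\gamma_0$ such that $G(x)$ is $\gamma_0$-far from $\Pi$ whenever $x$ is $\frac1{50}$-far from $\cP$. A query to $G(x)$ can be answered with one query to $x$. Changing a record takes at most $9\ell$ edge changes, and respects the degree bound if deletions come first. So a private tester for $\Pi$ gives a $9\ell(\eps+\delta)$-stable tester for $\cP$. Apply Theorem~\ref{thm:lower}.

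For part~3, let a \emph{run} consist of a constant number of basic tests, and let it accept if all of them pass. Choose the constant so that $\gamma_0$-far graphs are accepted with probability at most $1/10$. Make $T=\lceil4/\eps\rceil$ independent runs. Let $X$ be the largest number of accepting runs whose sets of probed vertices are pairwise disjoint. Accept with probability $X/T$.

Fix the coins. In a disjoint family, at most two runs probe an endpoint of a changed edge, and the other runs are unaffected. So $X$ changes by at most $2$, and the algorithm is $\eps/2$-stable. On far graphs, $\E X\le T/10$. On graphs in $\Pi$, every run accepts, and by Lemma~\ref{lem:basic} it meets another run with probability $O(T\ell^4/n)\le1/10$. Hence $\E X\ge9T/10$. Apply Lemma~\ref{lem:stable}.
\end{proof}

\section{Private Bipartiteness Testing}\label{sec:bip}

We first define the sampler and prove its amplification theorem. We then show that it finds odd cycles.

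\subsection{Privacy amplification by resampling}

Let $G=([n],E)$ be any graph. Fix a public scale $M\in[n,n^2]$, and put $D=M/n$. Let $A$ be the adjacency matrix of $G$ with the diagonal entries set to $A(u,u)=\deg(u)+D$. Define
\[
w(u)=2\deg(u)+D,\qquad W=\sum_uw(u)=4|E|+M,\qquad P(u,v)=A(u,v)/w(u).
\]
The walk $P$ is reversible for $\pi=w/W$, and stays in place with probability at least $1/2$. A step costs two queries. The \emph{parity} of a walk is the parity of its number of moves along edges.

Fix integers $L,T\ge1$ and $\kappa\in\{0,1\}$, and put $J(a,b)=P^\kappa(a,b)/w(b)$. For $\kappa=0$ we will join walks that end at the same vertex. For $\kappa=1$ we may also join them across an edge, found by a pair query.

\begin{definition}[Resampling from a vertex $s$]\leavevmode
\begin{enumerate}
\item Walk $2L+\kappa$ steps from $s$, ending at some vertex $v$. Let $\alpha_1$ be the first $L$ steps, and let $\beta_1$ be the last $L$ steps, reversed.
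\item Draw independent $L$-step walks $\alpha_2,\dots,\alpha_T$ from $s$ and $\beta_2,\dots,\beta_T$ from $v$. Let $a_i$ and $b_j$ be the last vertices of $\alpha_i$ and $\beta_j$.
\item Choose $(i^*,j^*)=(i,j)$ with probability $J(a_i,b_j)/Z$, where $Z=\sum_{i,j\in[T]}J(a_i,b_j)$.
\item Output $(\alpha_1,\beta_1)$ and $(\alpha_{i^*},\beta_{j^*})$, each viewed as a walk of $2L+\kappa$ steps from $s$ to $v$.
\end{enumerate}
Let $R_s$ be the law of the output.
\end{definition}

Write $\Pr(\alpha)$ for the probability of a walk given its first vertex. By reversibility, if $\alpha$ goes from $s$ to $a$ and $\beta$ goes from $v$ to $b$, then
\begin{equation}\label{eq:plant}
w(s)\Pr[\alpha_1=\alpha,\ \beta_1=\beta]=w(s)w(v)\,J(a,b)\Pr(\alpha)\Pr(\beta).
\end{equation}
Let $\E_{s,v}$ denote expectation when all $2T$ walks are independent, with $T$ from $s$ and $T$ from $v$. By~\eqref{eq:plant}, weighting $s$ by $w(s)$ in the sampler is the same as weighting this independent experiment by $w(s)w(v)J(a_1,b_1)$.

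Below, $G'$ is $G$ with one edge added, and primes refer to $G'$.

\begin{lemma}\label{lem:lip}
The measure $\Lambda=\sum_sw(s)R_s$ satisfies $\|\Lambda-\Lambda'\|\le48L+60$.
\end{lemma}

\begin{proof}
Let $\zeta_{ij}$ be the point mass at $(\alpha_i,\beta_j)$ with weight $w(s)w(v)J(a_i,b_j)$, and let $\zeta=T^{-2}\sum_{i,j}\zeta_{ij}$. Under $\E_{s,v}$, the walks on each side are exchangeable. Therefore, with the convention $0/0=0$,
\[
\Lambda=\sum_{s,v}\E_{s,v}\Bigl[\zeta_{11}\otimes\frac{\zeta}{\|\zeta\|}\Bigr]=\sum_{s,v}\E_{s,v}\Bigl[\frac{\zeta\otimes\zeta}{\|\zeta\|}\Bigr].
\]
The map $\zeta\mapsto\zeta\otimes\zeta/\|\zeta\|$ is $3$-Lipschitz, since $\|\zeta'\|\cdot\bigl\|\zeta/\|\zeta\|-\zeta'/\|\zeta'\|\bigr\|\le2\|\zeta-\zeta'\|$. For each $s,v$, couple each of the $2T$ walks in $G$ maximally with its counterpart in $G'$, independently. The triangle inequality now removes $T$:
\[
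\|\Lambda-\Lambda'\|\le3\sum_{s,v}\E\|\zeta_{11}-\zeta_{11}'\|=3\Bigl(W+W'-2\sum_{s,v}\E\|\min(\zeta_{11},\zeta_{11}')\|\Bigr).
\]
Put $\lambda(u)=w(u)/w'(u)\le1$. Since $A'\ge A$, we have $P'(u,\cdot)\ge\lambda(u)P(u,\cdot)$ and $J'(a,b)\ge\lambda(a)\lambda(b)^\kappa J(a,b)$. So a walk $(u_0,\dots,u_{2L+\kappa})$ contributes to the last sum at least its weight in~\eqref{eq:plant}, multiplied by $\prod_i\lambda(u_i)\ge1-\sum_i(1-\lambda(u_i))$. Under these weights each $u_i$ has marginal measure $w$, and $\sum_uw(u)(1-\lambda(u))\le\|w'-w\|=4$. The last sum is therefore at least $W-4(2L+2)$. Since $W'=W+4$, the lemma follows.
\end{proof}

The starting vertex must also be chosen stably, without knowing $|E|$. We adapt the edge sampler of Eden and Rosenbaum~\cite{ER18}. Put $\theta=7\sqrt M$. An \emph{attempt} picks a uniform vertex $u$. With probability $\min\{1,w(u)/\theta\}$ it takes one step from $u$ and returns the result, and otherwise it fails. It returns $s$ with probability $\sigma(s)/(n\theta)$, where
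\[
\sigma=\sum_u\min\{w(u),\theta\}\,P(u,\cdot)\le w .
\]
A \emph{trial} makes $\lceil n\theta/M\rceil$ attempts and resamples from the first vertex returned. If all attempts fail, it outputs $\bot$. A trial costs $O(n/\sqrt M+TL+\kappa T^2)$ queries in $O(L)$ rounds.

\begin{theorem}[Amplification by resampling]\label{thm:amp}
For every $T$, the output laws of a trial on any two edge-neighboring graphs are within $\eta=250L/M$ in total variation. Consequently, applying any Boolean function to the output, followed by $\eps_0$-DP randomized response, is $\ln(1+\eta(e^{\eps_0}-1))$-edge-DP.
\end{theorem}

\begin{proof}
Only two terms in the definition of $\sigma$ change. Each changes by at most $2+w(u)\cdot2(1-\lambda(u))\le6$, so $\|\sigma-\sigma'\|\le12$. Since $\sigma\le w$, and since the output determines $s$,
\[
\Bigl\|\sum_s\sigma(s)R_s-\sum_s\sigma'(s)R_s'\Bigr\|\le12+\sum_sw(s)\|R_s-R_s'\|\le12+\|\Lambda-\Lambda'\|+4\le124L .
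\]
For the analysis, suppose every successful attempt is followed by its own resampling. The outcome of one attempt then changes by at most $124L/(n\theta)$ in total variation. A trial is a function of at most $2n\theta/M$ independent outcomes, which gives the first claim.

For the second claim (cf.~\cite{BBG18}), each answer has conditional probability in $[a,e^{\eps_0}a]$, where $a=1/(1+e^{\eps_0})$. Its overall probability is thus at least $a$, and changes by at most $\eta(e^{\eps_0}-1)a$.
\end{proof}

\subsection{The bipartiteness tester}

In the next two lemmas, assume that $|E|\le M$ and that at least $\gamma M$ edges must be removed to make $G$ bipartite. Then $W\le5M$. Set
\[
L=\lceil1800\gamma^{-2}\ln(2n)\rceil,\qquad T=\Bigl\lceil\sqrt{200M/(\gamma D^{1+\kappa})}\Bigr\rceil .
\]
Let $p^e(a,u)$ be the probability that an $L$-step walk from $a$ ends at $u$ with parity $e$. Put
\[
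r_a=p^0(a,\cdot)-p^1(a,\cdot),\qquad \omega(a)=2\sum_u\min\{p^0(a,u),p^1(a,u)\}=1-\|r_a\| .
\]
Statements of the following kind appear in~\cite{FR26,Yos26}, strengthening~\cite{GR99}. We prove the form we need by the entropy method for random walks (see~\cite{BDKY15}) and correlated rounding~\cite{KT02}.

\begin{lemma}\label{lem:overlap}
At least $\gamma M/2$ edges $ab$ satisfy $\min\{\omega(a),\omega(b)\}>1/2$.
\end{lemma}

\begin{proof}
Let $X_t$ be the walk on $[n]\times\mathbb Z_2$ that also records parity, started from $\pi$ times the uniform distribution. Let $\mu_t(x)$ be its $t$-step law from $x$. By stationarity and the Markov property,
\[
I(X_0;X_t)-I(X_0;X_{t+1})=I(X_1;X_{t+1}\mid X_0)=\E\,\mathrm{KL}\bigl(\mu_t(X_1)\,\|\,\mu_{t+1}(X_0)\bigr).
\]
These quantities are non-increasing in $t$ by data processing, and they sum to at most $\ln(2n)$. Pinsker's and Jensen's inequalities give
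\[
\E\|\mu_L(X_1)-\mu_{L+1}(X_0)\|\le\sqrt{2\ln(2n)/L}\le\gamma/30 .
\]
Given $X_0$, we have $X_1=X_0$ with probability at least $1/2$. So $\E\|\mu_L(X_0)-\mu_{L+1}(X_0)\|\le\gamma/15$, and hence $\E\|\mu_L(X_1)-\mu_L(X_0)\|\le\gamma/10$. The first step crosses a given edge $ab$ with probability $2/W$, and then this last norm is at least $\|r_a+r_b\|$. Thus
\[
\sum_{ab\in E}\|r_a+r_b\|\le\gamma W/20\le\gamma M/4 .
\]

Draw an infinite sequence of independent uniform pairs $(u,t)\in[n]\times[0,1]$. Color $a$ by the sign of $r_a(u)$ at the first pair with $t<|r_a(u)|$, or arbitrarily if $r_a=0$. For an edge $ab$, consider the first pair with $t<\max\{|r_a(u)|,|r_b(u)|\}$. The edge is cut if $r_a(u)$ and $r_b(u)$ have opposite signs and both exceed $t$ in absolute value. So it is uncut with probability at most
\[
\frac{\|r_a+r_b\|}{\sum_u\max\{|r_a(u)|,|r_b(u)|\}} .
\]
If $\min\{\omega(a),\omega(b)\}\le1/2$, the denominator is at least $1/2$. In expectation, at most $\gamma M/2$ edges of this kind are uncut. Every coloring leaves at least $\gamma M$ edges uncut, so there are at least $\gamma M/2$ edges of the other kind.
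\end{proof}

\begin{lemma}\label{lem:detect}
A trial outputs two walks of different parity with probability at least $\gamma/5760$.
\end{lemma}

\begin{proof}
Suppose first that $s\sim\pi$. Then $(a_1,b_1)$ has law $\pi(a)P^\kappa(a,b)$. Given this pair, the reversals of $\alpha_1$ and $\beta_1$ are independent $L$-step walks. For the analysis, \emph{mark} such a walk from $a$ to $u$ of parity $e$ with probability $\min\{p^0(a,u),p^1(a,u)\}/p^e(a,u)$. A walk from $a$ is marked with probability $\omega(a)$. Given its endpoints and that it is marked, its parity is uniform.

Let $\mathcal E$ be the event that both halves are marked and, if $\kappa=1$, that $a_1\ne b_1$. By Lemma~\ref{lem:overlap},
\[
\Pr[\mathcal E]\ge\frac2W\sum_{ab\in E}\omega(a)\omega(b)\ge\frac\gamma{20}.
\]
For $\kappa=0$ the first inequality uses $\sum_aw(a)\omega(a)^2\ge\sum_{ab\in E}(\omega(a)^2+\omega(b)^2)$.

On $\mathcal E$ we have $J(a_1,b_1)\le D^{-1-\kappa}$. By~\eqref{eq:plant} and exchangeability,
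\[
\E\Bigl[\frac1Z\Bigr]=\sum_{s,v}\frac{w(s)w(v)}W\,\E_{s,v}\Bigl[\frac{J(a_1,b_1)}Z\Bigr]\le\frac W{T^2}.
\]
Hence $\Pr[\mathcal E\text{ and }(i^*,j^*)=(1,1)]\le W/(D^{1+\kappa}T^2)\le\gamma/40$.

Now condition on $s,v,a_1,b_1$, the marks, the other walks, and $(i^*,j^*)$. On $\mathcal E$, the parities of $\alpha_1$ and $\beta_1$ are still independent and uniform, because steps~2 and~3 see only their endpoints. If $(i^*,j^*)\ne(1,1)$, at least one of these parities enters the first output only. So the outputs differ in parity with probability at least $\frac12(\frac\gamma{20}-\frac\gamma{40})=\frac\gamma{80}$.

It remains to compare the actual start with $\pi$. We claim that $\sigma\ge w/8$. If $w(u)\le\theta$, then $\sigma(u)\ge w(u)P(u,u)\ge w(u)/2$. Otherwise $\deg(u)\ge w(u)/4$, since $\theta\ge2D$. At most $W/\theta\le\theta/8\le w(u)/8$ vertices have weight above $\theta$, and every other neighbor of $u$ contributes $1$ to $\sigma(u)$. This proves the claim.

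So an attempt succeeds with probability at least $M/(8n\theta)$, and the trial finds a start with probability at least $1-e^{-1/8}\ge1/9$. That start has law $\sigma/\|\sigma\|\ge\pi/8$. We lose a factor of at most $72$.
\end{proof}

\begin{theorem}[Private bipartiteness testing]\label{thm:bip}
Let $\gamma\in(0,1]$ and $M\in[n,n^2]$. There is an algorithm in the general graph model that is $\eps$-edge-DP on all graphs, for
\[
\eps=O\Bigl(\frac{\log n}{\gamma^3M}\Bigr),
\]
and makes $O(\gamma^{-7/2}\min\{\sqrt n,n^2/M\}\log^2n)$ queries in $O(\gamma^{-2}\log n)$ rounds. With probability at least $2/3$, it accepts every bipartite graph and rejects every graph at distance at least $\gamma\max\{|E|,M\}$ from bipartite.

If rejection is required only when $|E|\le M$, one factor $\log n$ can be dropped from the query bound. In particular, for constant $\gamma$, the bounded-degree model has a tester with $O(\sqrt n\log n)$ queries that is edge-DP and node-DP with $\eps=O(\log n/n)$.
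\end{theorem}

\begin{proof}
First consider rejection for $|E|\le M$. Run $\lceil15000/\gamma\rceil$ trials, and reject if some trial outputs walks of different parity. Two such walks form an odd closed walk, so bipartite graphs are always accepted. By Lemma~\ref{lem:detect}, far graphs are rejected with probability at least $9/10$. By Theorem~\ref{thm:amp}, the algorithm is $O(L/(\gamma M))$-stable on all graphs.

We have $T^2=O(n/\gamma)$ for $\kappa=0$, and $T^2=O(n^2/(\gamma M))$ for $\kappa=1$. With the better choice, the total is $O(\gamma^{-7/2}\min\{\sqrt n,n^2/M\}\log n)$ queries. For bounded degree, take $M=dn$ and $\kappa=0$, which needs no pair queries.

For arbitrary $|E|$, run this algorithm with parameter $\gamma/2$ at every scale $2^jM\le n^2$, $j\ge0$, and reject if any run rejects. Some scale lies between $\max\{|E|,M\}$ and twice that number. The stability bounds form a geometric series. In both cases, finish with Lemma~\ref{lem:stable}.
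\end{proof}

The factor $\log n$ in $\eps$ is almost necessary.

\begin{theorem}[Lower bound for private bipartiteness testing]\label{thm:biplower}
Let $n$ be a large multiple of $8$, and let $\eps\ge1/n$. Every $\eps$-edge-DP $\frac1{400}$-tester for bipartiteness of graphs of maximum degree $4$ makes $\Omega(n^{1/2+0.003/(\eps n)})$ queries. In particular, a tester with $\widetilde O(\sqrt n)$ queries has $\eps=\Omega(\log n/(n\log\log n))$.
\end{theorem}

\appendix
\section{Proof of the lower bound for private bipartiteness testing}\label{app:lower}

We follow the noisy parity argument of~\cite{Yos11,CKK18}. Those works treat a fixed noise rate, and we need a bound that is uniform as the rate tends to zero.

\begin{proof}[Proof of Theorem~\ref{thm:biplower}]
\emph{Instances.} Take four classes of $n/8$ vertices, with an independent uniform perfect matching between each pair of classes. This gives a simple cubic graph $F$ with $n/2$ vertices and $3n/4$ edges. Given signs $Y_e\in\{\pm1\}$ on its edges, define a $4$-regular graph $G$ on $V(F)\times\{\pm1\}$. Join $(u,1)$ to $(u,-1)$, and join $(u,t)$ to $(v,-tY_e)$ for each edge $e=uv$ of $F$ and each $t$.

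If $Y_{uv}=z_uz_v$ for some $z$, then $(u,t)\mapsto tz_u$ is a proper coloring of $G$. Conversely, a coloring $\chi$ with $k$ uncut edges gives an assignment $z_u=\chi(u,1)$ that violates at most $3k$ of the equations $Y_{uv}=z_uz_v$.

In the \emph{uniform} case, the signs are independent and uniform. The binary entropy of $1/20$ is below $1/3$. By a union bound, with probability $1-o(1)$ every $z$ violates at least a $1/20$ fraction of the equations. Then $k\ge n/80$, so $G$ is $\frac1{400}$-far from bipartite.

In the \emph{planted} case, choose $z$ uniformly, set $Y_{uv}=z_uz_v$, and flip each sign independently with probability $\nu=1/(30\eps n)$. A flip changes four edges, so $3\nu n$ edges change in expectation. By Lemma~\ref{lem:stable}, the tester accepts with probability at least $2/3-1/10$. It therefore distinguishes the two cases with advantage at least $1/5$.

\emph{The explored graph.} Fix the coins, and suppose that the number of queries is $Q\le n^{0.55}$, since otherwise we are done. Each query can be answered by revealing the partner of one vertex in one matching, together with the sign. We may assume that no edge is requested twice. The partner is uniform among at least $n/10$ vertices.

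Call the revealed edge \emph{closing} if the partner has appeared before. This has conditional probability at most $20Q/n$. So with probability at least $0.99$ there are at most $k_0=2000Q^2/n$ closing edges. The other edges form a forest that grows only by new components and new leaves.

Put $g=\lfloor0.1\log_3n\rfloor$ and $b=3^{g+1}$. Call a closing edge \emph{bad} if, just before it is revealed, its endpoints are within distance $g$ of each other, or one of them is within distance $g$ of an earlier closing edge. Distances are measured in the explored graph.

Consider the process while it has at most $k_0$ closing edges. The returned vertex is too close to the queried vertex or to an earlier closing edge with probability at most $10(2k_0+1)b/n$ per query. At most $6k_0b$ queries are made at vertices too close to an earlier closing edge, and each is closing with probability at most $20Q/n$. So a bad edge occurs with probability $O((k_0+1)bQ/n)=o(1)$.

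Call a transcript \emph{typical} if it has at most $k_0$ closing edges and none is bad. In a typical transcript, the endpoints of closing edges are at pairwise distance more than $g$ in the forest. An explored edge set $S$ with all degrees even is determined by its closing edges. If it has $j$ of them, its forest part splits into $j$ edge-disjoint paths between their endpoints. Hence $|S|\ge jg$.

\emph{Likelihood ratio.} The graph $F$ has the same law in both cases. So the ratio of the planted to the uniform probability of a transcript is
\[
\E_z\prod_{uv\text{ explored}}\bigl(1+(1-2\nu)Y_{uv}z_uz_v\bigr)=\sum_{S\text{ even}}(1-2\nu)^{|S|}\prod_{e\in S}Y_e .
\]
On a typical transcript this is at least $2-(1+e^{-2\nu g})^{k_0}$. If $k_0e^{-2\nu g}\le0.05$, the ratio is at least $0.94$. The two transcript laws are then within $0.07+o(1)$ in total variation, contradicting the advantage $1/5$. Therefore $Q=\Omega(\sqrt n\,e^{\nu g})=\Omega(n^{1/2+0.09\nu})$, as claimed.
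\end{proof}

\end{document}
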